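# Optimal Recycling of Gaussian Randomness: Octonion Features and a Sharp Quantitative Hurwitz Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\mathcal P$-model of Choromanski and Sindhwani builds every row of a random feature matrix linearly from one Gaussian vector. We ask which $\mathcal P$-model is best. When $n$ Gaussians are recycled into an $n\times n$ matrix, we show that the worst-case mean squared error for the Gaussian kernel exceeds that of dense sampling by a factor of at least $1+\frac{n-8}{4(n+2)}$. This is the exact optimum whenever $8\mid n$. A Fastfood matrix with octonion diagonal entries attains it up to $O(1/n)$ in time $O(n\log n)$, and beats the Toeplitz-like semi-Gaussian matrices of every displacement rank. The lower bound is a sharp quantitative form of Hurwitz's theorem: among all bilinear products on $\mathbb R^{8D}$, the one closest to preserving norms in mean square is the direct sum of $D$ copies of the octonions. We also find the asymptotic optimum for unbiased blocks with $m\ll n$ rows.

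## 1 Introduction

Random Fourier features (Rahimi & Recht, 2007) estimate the kernel $K(x,z)=e^{-\|x-z\|^2/2}$ on $\mathbb R^n$ by

$$\hat K(x,z)=\frac1m\sum_{i=1}^m\cos\big((S(x-z))_i\big),\tag{1}$$

where $S$ is an $m\times n$ Gaussian matrix. Fastfood (Le et al., 2013) replaces $S$ by a matrix that is cheaper to store and apply. Choromanski & Sindhwani (2016) placed the core of Fastfood, together with circulant, Toeplitz and low displacement rank matrices, in a single family, the $\mathcal P$-model. They bounded its variance through coherence parameters and proposed the displacement rank as a way to approach dense sampling. Recently, Mahabadi et al. (2026) proved that the Fastfood core has subgaussian tails up to a logarithmic factor.

These results are upper bounds. They leave open how much accuracy recycling must lose, and which structure loses least. Our contributions are the following.

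- We determine the optimal model with $n$ Gaussians and $n$ rows, for every $n$ divisible by 8 (Theorem 4.1). Its relative excess variance tends to $1/4$, against $1$ for circulant matrices and $2$ for the Fastfood core.
- The lower bound follows from a new inequality for real three-index tensors, whose equality cases we classify (Theorem 4.2).
- Square Toeplitz-like semi-Gaussian matrices have excess at least $1/3-o(1)$, whatever their displacement rank (Theorem 4.4).
- For unbiased blocks with $m\ll n$ rows and at most $n+m$ Gaussians, the optimal excess is asymptotic to $m/(n\log_2(n/m))$ (Theorem 4.5).

Reducing variance by passing to a larger algebra is an established idea. Chien et al. (2003) use Clifford algebras to estimate permanents, and Choromanski et al. (2017) use complex diagonals in structured embeddings. Our main point is the converse: for square blocks, nothing improves on the octonions.

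Hurwitz's theorem says that norm-preserving products exist only in dimensions 1, 2, 4 and 8; see Shapiro (2000), and Li et al. (2018) for the formulation by orthogonal tensors. Rost (1996) proved the dimension restriction by evaluating tensor contractions in two ways. Our argument is in that spirit, but assumes no algebraic identity. We know of no earlier sharp bound on the mean-square failure of the composition law.

All our lower bounds concern matrices linear in the Gaussian vector. Orthogonal random features (Yu et al., 2016) and the row rescaling in the full Fastfood map are nonlinear in it, and are not covered.

## 2 Background and Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for Euclidean or Frobenius norms and inner products, and $\|\cdot\|_{op}$ for the operator norm. For $u$ uniform on the unit sphere of $\mathbb R^n$,

$$\mathbb E(u^TMu)^2=\frac{(\operatorname{Tr}M)^2+\|M\|^2+\operatorname{Tr}(M^2)}{n(n+2)}.\tag{2}$$

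### 2.1 The $\mathcal P$-model

A $\mathcal P$-model with *budget* $t$ is a sequence $P_1,\dots,P_m\in\mathbb R^{t\times n}$, possibly random. Row $i$ of its matrix $S$ is $g^TP_i$, where $g\sim N(0,I_t)$ is independent of the sequence.

The original definition requires unit columns. We require only $\sum_i\|P_i\|^2=mn$, so any orthogonal preprocessing of the data can be absorbed into the model. A model is *isometric* if $P_i^TP_i=I$ for every $i$. This is the unbiasedness condition of Choromanski and Sindhwani.

**Definition 2.1.** The *excess* of a model is

$$\gamma[\mathcal P]=\sup_{x\ne z}\frac{\mathbb E\big(\hat K(x,z)-K(x,z)\big)^2}{V(x,z)}-1.$$

Here $V=\frac1me^{-s}(\cosh s-1)$, with $s=\|x-z\|^2$, is the variance of (1) for a dense Gaussian matrix.

Stacking independent copies of an isometric model does not change its excess.

### 2.2 Hurwitz–Radon families

For $b=2^{4a+c}\cdot(\text{odd})$ with $0\le c\le3$, put $\rho(b)=8a+2^c$. We use the following classical facts (Shapiro, 2000).

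- A linear space of multiples of orthogonal $b\times b$ matrices has dimension at most $\rho(b)$.
- There are signed permutation matrices $L_1,\dots,L_{\rho(b)}$ of size $b$ with $L_i^TL_j$ skew-symmetric for $i\neq j$.
- A product on $\mathbb R^8$ with $\|x*y\|=\|x\|\|y\|$ is octonion multiplication, up to orthogonal changes of the two inputs and the output.

Always $\rho(b)\le\min(b,\,2\log_2b+2)$. For powers of two, $\rho(b)\ge2\log_2b$.

## 3 Structured Matrices from Composition Laws

### 3.1 The invariants that control the variance

Regard a sequence of matrices $T=(T_i)$ as a three-index tensor. Its *marginals* are

$$R_1=(\langle T_i,T_j\rangle)_{ij},\qquad R_2=\sum_iT_iT_i^T,\qquad R_3=\sum_iT_i^TT_i .$$

Define

$$\tau=\sum_{i,j}\operatorname{Tr}\big[(T_i^TT_j)^2\big]=\sum T_{iab}T_{jad}T_{icd}T_{jcb},\qquad F(T)=\sum_{k=1}^3\|R_k\|^2+\tau .$$

The terms of $F$ are the pillow and tetrahedral invariants of tensor models (Carrozza & Tanasa, 2016). The function $F$ is unchanged by permuting the three indices and by an orthogonal change of basis in any of them.

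Given the $P_i$, the vector $Su$ is centered Gaussian with covariance $C(u)=(u^TP_i^TP_ju)_{ij}$.

**Lemma 3.1.** Every model satisfies

$$1+\gamma[\mathcal P]\ge\sup_{\|u\|=1}\frac1m\mathbb E\|C(u)\|^2,\tag{3}$$

with equality for isometric models. Moreover,

$$1+\gamma[\mathcal P]\ge\frac{\mathbb EF(P_1,\dots,P_m)-m^2n}{mn(n+2)}.\tag{4}$$

Coherence and coherence graphs depend only on the magnitudes of the entries of $P_i^TP_j$. The invariant $\tau$ also depends on their signs, and it can be negative.

### 3.2 Construction of the feature map

Let $n=bD$ and $\rho=\rho(b)$. For $g,w\in\mathbb R^b$, put $g*w=(g^TL_aw)_{a\le\rho}$. We compute $Sx\in\mathbb R^{\rho D}$ in three steps.

1. Apply a random orthogonal matrix $Q$, and split $w=Qx$ into blocks $w_1,\dots,w_D\in\mathbb R^b$.
2. Split $g\sim N(0,I_n)$ in the same way, and form $y_l=g_l*w_l$.
3. Return $\big(\sum_lh_{jl}y_l\big)_{j\le D}$, where $(h_{jl})$ is a $\pm1$ Hadamard matrix.

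When $\rho$ is even we may instead identify $\mathbb R^\rho$ with $\mathbb C^{\rho/2}$ and use the unnormalized Fourier matrix in step 3. This allows every $D$.

For $b=1$ we recover the Fastfood core. For $b=8$ the matrix is square and step 2 is octonion multiplication.

**Lemma 3.2.** This model is isometric with budget $n$.

(a) If $Q$ is Haar distributed, then $\gamma=2(D-1)/(n+2)$.

(b) Let $n\ge2$ be a power of two. Let $Q$ apply random signs, the normalized Walsh–Hadamard transform and a uniform permutation, in that order. Then $\gamma\le2(D-1)/(n-1)$, and $Sx$ takes $O(n\log n)$ operations.

## 4 Theoretical results

All proofs are in the Appendix.

**Theorem 4.1 (The optimal square model).** Every $\mathcal P$-model with $t=m=n$, whether random or deterministic, biased or unbiased, satisfies

$$\gamma[\mathcal P]\ge\frac{n-8}{4(n+2)}.$$

If $8\mid n$, the octonion model of Lemma 3.2(a) attains equality. If $n\ge8$ is a power of two, its fast version has $\gamma\le\frac{n-8}{4(n-1)}$.

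The real, complex, quaternion and octonion models have limiting excess $2$, $1$, $\frac12$ and $\frac14$. Hurwitz's theorem only says that this particular sequence cannot be continued. To exclude all other models we need the following inequality.

**Theorem 4.2.** Every real $n\times n\times n$ tensor satisfies

$$F(T)\ge\frac9{4n}\|T\|^4 .$$

For $T\ne0$, equality holds if and only if $8\mid n$ and, up to scaling and orthogonal changes of basis in the three indices, $T$ is the multiplication tensor of $\mathbb O^{n/8}$.

**Corollary 4.3 (Quantitative Hurwitz theorem).** Let $x,y$ be independent uniform unit vectors in $\mathbb R^n$. Every bilinear product on $\mathbb R^n$ with $\mathbb E\|x*y\|^2=1$ satisfies

$$\operatorname{Var}\|x*y\|^2\ge\frac{n-8}{2(n+2)^2},$$

with the same equality cases.

Setting the variance to zero recovers Hurwitz's bound $n\le8$.

Next consider the Toeplitz-like semi-Gaussian matrices $\sum_{l\le r}\texttt{circ}[g^l]\,\texttt{scirc}[h^l]$. These are sums of products of a Gaussian circulant and a skew-circulant matrix. In both schemes of Choromanski and Sindhwani, the entries of the $h^l$ have independent random signs and $\sum_l\|h^l\|^2=1$.

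**Theorem 4.4 (A floor for displacement rank).** For every $r$ and any orthogonal preprocessing, these $n\times n$ matrices have

$$\gamma\ge\frac{(n-1)(n-2)}{3n(n+2)}.$$

So increasing $r$ does not bring a square block to the accuracy of dense sampling. For every power of two $n\ge8$, the fast octonion model has smaller excess with $n$ Gaussians than these matrices have with $rn$.

Another way to spend more randomness is to take fewer rows from each Gaussian vector.

**Theorem 4.5 (Short blocks).** Put $q=n/m$. Suppose that $q\to\infty$ and $m/\log q\to\infty$. Then every isometric model with budget $t\le n+m$ has

$$\gamma\ge\frac{1-o(1)}{q\log_2q}.$$

Conversely, if $n$ is a power of two and $m<n$, there is an isometric model with budget $n$, running time $O(n\log n)$ and $\gamma\le1/(q\log_2q)$.

The allowed budgets include those of circulant, Toeplitz and Hankel blocks. The lower bound concerns matrices that nearly anticommute on average. Dimension bounds for nearly anticommuting matrices were proved by Ostrev & Vidick (2016), Slofstra (2018) and Pellegrino & Raposo (2026). Here we need a bound on the ratio $n/m$, with the exact leading constant.

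## 5 Comparison of Models

The table gives limits as $m=n\to\infty$. The values are proved; we ran no experiments.

| Model | Budget | Excess |
|---|---|---|
| Fastfood core | $n$ | $\ge2$ |
| Circulant | $n$ | $\ge1$ |
| Toeplitz, Hankel | $2n-1$ | $\ge2/3$ |
| Toeplitz-like semi-Gaussian, any $r$ | $rn$ | $\ge1/3$ |
| Octonion | $n$ | $1/4$ |

The first three rows follow from (4), for any orthogonal preprocessing. In each, $R_1=R_3=nI$, and $(\|R_2\|^2,\tau)/n^3$ tends to $(1,1)$, $(1,0)$ and $(2/3,0)$ respectively.

For isometric models, the supremum defining $\gamma$ is approached as $x-z\to0$, but the loss persists at ordinary distances. By (5) below, the worst excess at squared distance $s$ is at least $\gamma\,s^2/(2\cosh s-2)$. This exceeds $0.92\,\gamma$ for $s\le1$.

## 6 Conclusions

Recycling $n$ Gaussians linearly into $n$ rows costs asymptotically 25% in worst-case variance, and octonion multiplication achieves this in near-linear time. We have not determined the optimum for square blocks with larger budgets. That question contains the real sum-of-squares problem, since a deterministic isometric model has zero excess exactly when it is a composition formula of size $[m,n,t]$.

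## Appendix

### A.1 Proof of Lemma 3.1

Put $x-z=\sqrt s\,u$ with $\|u\|=1$. As $s\to0$, we have $(\hat K-K)/s\to\frac12(1-\|Su\|^2/m)$ and $V/s^2\to1/(2m)$. By Fatou's lemma,

$$1+\gamma\ge\frac1{2m}\mathbb E(\|Su\|^2-m)^2=\frac1m\mathbb E\|C(u)\|^2+\frac1{2m}\mathbb E\big(u^T(R_3-mI)u\big)^2 .$$

This gives (3).

Now average over $u$. By (2), $\|C(u)\|^2$ has mean $(\|R_1\|^2+\|R_2\|^2+\tau)/(n(n+2))$. Since $\operatorname{Tr}R_3=mn$, the last square has mean $2(\|R_3\|^2-m^2n)/(n(n+2))$. This gives (4).

An isometric model is unbiased conditionally on the $P_i$, and its variance is

$$\frac{e^{-s}}{m^2}\sum_{i,j}\mathbb E\big[\cosh(sC_{ij}(u))-1\big].\tag{5}$$

For $|c|\le1$ we have $s^2c^2/2\le\cosh(sc)-1\le c^2(\cosh s-1)$. The upper bound proves equality in (3). The lower bound, applied for $i\ne j$, proves the remark in Section 5. ∎

### A.2 Proof of Lemma 3.2

Let $\|x\|=1$. The vectors $L_aw_l$, $a\le\rho$, are orthogonal and have norm $\|w_l\|$. So, given $Q$, the $y_l$ are independent with laws $N(0,\|w_l\|^2I_\rho)$.

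The output covariance therefore has unit diagonal, which shows that the model is isometric. Its eigenvalues are $D\|w_l\|^2$, each repeated $\rho$ times. By Lemma 3.1,

$$1+\gamma=\sup_x\,D\,\mathbb E\sum_l\|w_l\|^4 .$$

In case (a), (2) gives $\mathbb E\|w_l\|^4=b(b+2)/(n(n+2))$, and the claim follows.

In case (b), $\mathbb E\|w\|_4^4\le3/n$, and two distinct coordinates are sent to the same block with probability $p=(b-1)/(n-1)$. Hence

$$1+\gamma\le D\Big(p+\frac{3(1-p)}n\Big)=1+\frac{2(D-1)}{n-1}.$$

Step 2 costs $O(n\rho)=O(n\log n)$ operations, and steps 1 and 3 are fast transforms. ∎

### A.3 Proof of Theorem 4.2

Let $T$ minimize $F$ on the sphere $\|T\|^2=n$, and write $F(T)=\Lambda n$. We may assume $\Lambda\le9/4$. We show that then $\Lambda=9/4$ and that $T$ is a sum of octonion tensors.

**Step 1: the marginals are bounded.** Since $F$ is a quartic form, the Lagrange condition is $\frac14\nabla F=\Lambda T$. Rotate the first index so that $R_1=\operatorname{diag}(\alpha_i)$. Pairing slice $i$ of the condition with $T_i$ gives

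$$\Lambda\alpha_i=\alpha_i^2+\sum_j\|T_iT_j^T\|^2+\sum_j\Big(\|T_i^TT_j\|^2+\operatorname{Tr}\big[(T_i^TT_j)^2\big]\Big)\ge\alpha_i^2 .$$

By symmetry, $\|R_k\|_{op}\le9/4$ for $k=1,2,3$.

For operators on $\mathbb R^n$ or on $\mathbb R^{n\times n}$, write

$$\operatorname{tr}=\tfrac1n\operatorname{Tr},\qquad(A,B)=\operatorname{tr}A^TB,\qquad|A|^2=(A,A).$$

Put $E_k=R_k-I$ and $e_k=|E_k|$. Then $\operatorname{tr}E_k=0$ and $|R_k|^2=1+e_k^2$. Permute the indices so that $e:=e_1$ is the smallest of the three, and put

$$f=e_2^2+e_3^2\ge2e^2 .$$

**Step 2: two operators.** Define symmetric operators on $\mathbb R^{n\times n}$ by

$$\Pi(X)=\sum_i\langle T_i,X\rangle T_i,\qquad\Phi(X)=\sum_iT_iX^TT_i .$$

Then $(\Phi,\Pi)=\tau/n$. By Cauchy–Schwarz,

$$|\langle X,\Phi X\rangle|\le\sum_i\|X^TT_i\|^2\le\|R_2\|_{op}\|X\|^2,$$

so $\|\Phi\|_{op}\le9/4$.

The partial transpose $A^\Gamma_{ab,cd}=A_{ad,cb}$ is an involution that preserves traces and inner products. It takes the operator $X\mapsto WX^TW'$ to $X\mapsto\langle W',X\rangle W$. In particular $\Phi^\Gamma=\Pi$.

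The operator $\Pi$ has the same nonzero eigenvalues as $R_1$. Let $\Pi_0$ be the orthogonal projection onto an $n$-dimensional space containing all the $T_i$, and put $E=\Pi-\Pi_0$. Then

$$\operatorname{tr}\Pi=1,\quad\operatorname{tr}E=0,\quad|E|=e,\quad\Pi E=E+E^2,\quad|\Phi|^2=|\Pi|^2=1+e^2 .$$

**Step 3: a trace inequality.** Put $W_{ijk}=T_iT_j^TT_k$. Direct expansion gives $\Phi^3(X)=\sum W_{ijk}X^TW_{kji}$. So $N=(\Phi^3)^\Gamma$ is the operator $X\mapsto\sum\langle W_{kji},X\rangle W_{ijk}$. It satisfies

$$\operatorname{tr}N=\operatorname{tr}\Phi^3,\qquad(N,\Pi)=\operatorname{tr}\Phi^4 .$$

Since $2\Pi_0-I$ is orthogonal,

$$(N,2\Pi_0-I)=\frac1n\sum\langle W_{kji},(2\Pi_0-I)W_{ijk}\rangle\le\frac1n\sum\|W_{ijk}\|^2 .\tag{6}$$

By Step 1 and Cauchy–Schwarz, the right side is

$$\sum_j\operatorname{tr}(T_jR_3T_j^TR_2)=1+f+\sum_j(E_2T_j,T_jE_3)\le1+f+\tfrac94e_2e_3\le1+\tfrac{17}8f .$$

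Substituting $\Pi_0=\Pi-E$ in (6), we obtain

$$\operatorname{tr}\Phi^4-\tfrac12\operatorname{tr}\Phi^3\le\tfrac12+\tfrac{17}{16}f+(\Phi^3,E^\Gamma).\tag{7}$$

**Step 4: completing the square.** For the octonions, $\Phi$ equals $-3/4$ on the range of $\Pi$ and $1/4$ on its complement. This suggests the definitions

$$Y=\Phi+\tfrac34I,\qquad\Delta=\Phi^2-\tfrac14\Phi-\tfrac34\Pi,$$

$$a=(Y,\Pi)=\frac\tau n+\frac34,\qquad\theta=(Y^2,\Pi)^{1/2},\qquad\delta=|\Delta| .$$

Note that $\Lambda-\frac94=a+e^2+f$. Using $\Phi^2-\frac14\Phi=Y^2-\frac74Y+\frac34I$, we expand

$$\delta^2=\operatorname{tr}\Phi^4-\tfrac12\operatorname{tr}\Phi^3+\tfrac58(1+e^2)-\tfrac32\big(\theta^2-\tfrac74a+\tfrac34\big).\tag{8}$$

Together with (7), this gives

$$\tfrac{21}8a\ge\delta^2+\tfrac32\theta^2-\tfrac58e^2-\tfrac{17}{16}f-(\Phi^3,E^\Gamma).\tag{9}$$

If all marginals equal $I$, the inequality of the theorem follows at once. In general we must show that the last term of (9) is of second order.

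**Step 5: the error term.** The definition of $\Delta$ gives

$$\Phi^3=\tfrac1{16}\Phi-\tfrac38\Pi+\tfrac34Y\Pi+(\Phi+\tfrac14I)\Delta .$$

We have $\|Y\|_{op}\le3$. Also $|Y\Pi|\le\frac32\theta$, because $\Pi^2\preceq\frac94\Pi$. Pairing the four terms with $E^\Gamma$ gives

- $(\Phi,E^\Gamma)=(\Pi,E)=e^2$;
- $-(\Pi,E^\Gamma)=-(Y,E)=-(Y,\Pi E)+(Y,E^2)\le\frac32\theta e+3e^2$;
- $(Y\Pi,E^\Gamma)\le\frac32\theta e$;
- $((\Phi+\frac14I)\Delta,E^\Gamma)\le\frac52\delta e$.

Now use $\frac{27}{16}\theta e\le\theta^2+\frac34e^2$ and $\frac52\delta e\le\frac{25}{32}\delta^2+2e^2$. We get

$$(\Phi^3,E^\Gamma)\le\tfrac{19}{16}e^2+\tfrac{27}{16}\theta e+\tfrac52\delta e\le\theta^2+\tfrac{25}{32}\delta^2+\tfrac{63}{16}e^2 .$$

Insert this in (9) and recall that $e^2\le f/2$:

$$\tfrac{21}8\big(\Lambda-\tfrac94\big)\ge\tfrac7{32}\delta^2+\tfrac12\theta^2+\tfrac{25}{16}f-\tfrac{31}{16}e^2\ge\tfrac7{32}\delta^2+\tfrac12\theta^2+\tfrac{19}{32}f .$$

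Thus $\Lambda=9/4$ and $\delta=\theta=f=e=a=0$. This proves the inequality.

**Step 6: equality.** The $T_i$ now form an orthonormal basis of the range $\mathcal V$ of $\Pi$. Also $R_2=R_3=I$, and $\Phi=-\frac34I$ on $\mathcal V$.

By (8), equality holds in (6). Hence $W_{kji}=(2\Pi-I)W_{ijk}$, so $W_{ijk}+W_{kji}\in\mathcal V$. Therefore $\mathcal V$ is closed under

$$\{A,B,C\}=AB^TC+CB^TA .$$

Choose a nonzero $U\in\mathcal V$ of least rank $b$. All matrices $U(U^TU)^k$ lie in $\mathcal V$, so minimality forces the nonzero singular values of $U$ to be equal. After scaling $U$ and changing bases, $U=\operatorname{diag}(I_b,0)$.

The map $X\mapsto\{U,U,X\}=UX+XU$ preserves $\mathcal V$. Its eigenspaces split $\mathcal V$ as $\mathcal V_2\oplus\mathcal V_1\oplus\mathcal V_0$. These are supported on the upper left block, the off-diagonal blocks and the lower right block respectively.

The space $\mathcal V_2$ is closed under transposition, since $\{U,X,U\}=2X^T$ there. Its symmetric elements are multiples of $U$, since otherwise subtracting a suitable multiple of $U$ would lower the rank. So each $X\in\mathcal V_2$ is a multiple of $U$ plus a skew-symmetric matrix. Then $X^TX=\frac12\{X,X,U\}$ is a symmetric element of $\mathcal V_2$, hence a multiple of $U$. By the Hurwitz–Radon bound,

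$$p:=\dim\mathcal V_2\le\min(b,\,2\log_2b+2).$$

Rotate the basis $(T_i)$ so that it respects the splitting and contains $U/\sqrt b$. Then

$$-\tfrac34b=\langle U,\Phi U\rangle=\sum_i\operatorname{Tr}\big[(UT_i)^2\big]=1-(p-1).$$

So $p=2+3b/4$, and the two upper bounds on $p$ force $b=p=8$.

Since $R_2=R_3=I$, we have $\sum_i\|UT_i\|^2=\sum_i\|T_iU\|^2=8$. The basis of $\mathcal V_2$ already contributes 8 to each sum, so $\mathcal V_1=0$. Thus $T$ is the direct sum of the octonion tensor, scaled by $8^{-1/2}$, and a tensor of size $n-8$.

The scaled octonion tensor has $R_k=I_8$ and $\tau=(8\cdot8-56\cdot8)/64=-6$, so $F=18=\frac94\cdot8$. Since $F$ is additive over direct sums, the remaining summand is again extremal, and induction gives the stated form. The same computation proves the converse. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.3

If $t=m=n$, then $\sum_i\|P_i\|^2=n^2$, so $F\ge9n^3/4$ for every realization. By (4), $1+\gamma\ge5n/(4(n+2))$, which is the lower bound of Theorem 4.1. The upper bounds are Lemma 3.2 with $b=8$.

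For the corollary, write $(x*y)_i=x^TP_iy$. The normalization says that $\sum_i\|P_i\|^2=n^2$. For standard Gaussian $x,y$,

$$\mathbb E\|x*y\|^4=\mathbb E\big[(\operatorname{Tr}C(y))^2+2\|C(y)\|^2\big]=n^4+2F\ge n^4+\tfrac92n^3 .$$

Divide by $n^2(n+2)^2$ to pass to unit vectors, and subtract 1. ∎

### A.5 Proof of Theorem 4.4

Let $Z_1$ be the cyclic shift and $Z$ the skew-cyclic shift, so that $K_l=\texttt{scirc}[h^l]=\sum_ah^l_aZ^a$. We average (3) over uniform $u$, which removes the preprocessing. The covariance $C(u)$ is circulant, and so

$$1+\gamma\ge\sum_{d=0}^{n-1}\mathbb E\,c_d(u)^2,\qquad c_d(u)=\sum_lu^TK_l^TZ_1^dK_lu .$$

We have $Z_1^d=\Sigma Z^d$, where $\Sigma$ is a diagonal sign matrix with exactly $d$ negative entries. Conjugation by $Z$ shifts that diagonal cyclically. Hence

$$\frac1n\sum_{a=0}^{n-1}Z^{-a}Z_1^dZ^a=\Big(1-\frac{2d}n\Big)Z^d .$$

The matrices $K_l$ and $K_l^T$ commute with $Z$, and the random signs give $\mathbb E\sum_lK_l^TK_l=I$. So the mean of $c_d(Z^au)$ over $a$ and the $h^l$ is $(1-2d/n)\,u^TZ^du$. Since $Z^au$ is uniform, Jensen's inequality yields

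$$\mathbb E\,c_d(u)^2\ge(1-2d/n)^2\,\mathbb E(u^TZ^du)^2 .$$

The right side is 1 for $d=0$. By (2), it is $(1-2d/n)^2/(n+2)$ for $0<d<n$; at $d=n/2$ both expressions vanish. Finally,

$$\sum_{d=1}^{n-1}(1-2d/n)^2=\frac{(n-1)(n-2)}{3n}.\qquad∎$$

### A.6 Proof of Theorem 4.5

We first prove a dimension-free robust form of the Hurwitz–Radon bound. It uses the principle behind Nayak (1999): mixing distinguishable states increases entropy.

**Lemma A.1.** For orthogonal $n\times n$ matrices $P_1,\dots,P_m$, put

$$\kappa=\frac1{m^2n}\sum_{i,j}\langle P_i,P_j\rangle^2,\qquad\varepsilon=1+\frac1{m^2n}\sum_{i,j}\operatorname{Tr}\big[(P_i^TP_j)^2\big].$$

Then $\varepsilon^22^{1/\varepsilon}\le140\max(\kappa,1)$.

*Proof.* We have $2/m\le\varepsilon\le2$, and the claim is trivial unless $\varepsilon<1/2$. Put

$$A_i=\begin{pmatrix}0&P_i\\P_i^T&0\end{pmatrix},\qquad J=\operatorname{diag}(I,-I).$$

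On $\mathbb R^{2n\times2n}$, define $\mathsf L_iX=A_iX$ and $\mathsf Z_iX=JA_iXA_iJ$. These are symmetric involutions with $\mathsf L_i\mathsf Z_i=-\mathsf Z_i\mathsf L_i$. Let $\Psi=\frac1m\sum_i\mathsf Z_i$.

*A random walk.* Let $W=A_{j_k}\cdots A_{j_0}$, where the indices are independent and uniform and $k$ is Poisson with mean $v$. Let $\sigma_v$ be the expected orthogonal projection onto the line through $W$. Then

$$\sigma_v'=\frac1m\sum_i\mathsf L_i\sigma_v\mathsf L_i-\sigma_v .$$

Direct computation gives

$$\operatorname{Tr}\sigma_0\Psi=1-\varepsilon,\qquad\|\sigma_0\|^2=\kappa/n,\qquad\|\Psi\|^2=4n\kappa .$$

Both $\langle W,\mathsf Z_iW\rangle$ and $\langle A_i,\mathsf Z_{j_k}\cdots\mathsf Z_{j_0}A_i\rangle$ equal $(-1)^{k+1}\operatorname{Tr}(W^TA_iWA_i)$. Averaging, we find

$$\operatorname{Tr}\sigma_v\Psi=\operatorname{Tr}\sigma_0\Psi e^{-v(I-\Psi)}\ge e^{-v\varepsilon}-\varepsilon .\tag{10}$$

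The last step uses $xe^{-v(1-x)}\ge e^{-v(1-x)}-(1-x)$ for $x\le1$, followed by Jensen's inequality.

*A truncated entropy.* Put

$$\alpha=\frac{\varepsilon^2}{4n\kappa},\qquad\psi(x)=(x-\alpha)_+,\qquad\phi(x)=\ln\big(1+4\psi(x)/\alpha\big).$$

Let $G(x)=\int_0^x\phi$ and $H(v)=\operatorname{Tr}G(\sigma_v)\ge0$. Since $G(x)\le x\ln(1+4x/\alpha)$, concavity of the logarithm gives

$$H(0)\le\ln(1+4\|\sigma_0\|^2/\alpha)=\ln(1+16\kappa^2/\varepsilon^2).\tag{11}$$

In an eigenbasis of $\sigma_v$, with eigenvalues $\lambda_x$,

$$-H'(v)=\frac1{2m}\sum_{i,x,y}(\mathsf L_i)_{xy}^2\,(\lambda_x-\lambda_y)\big(\phi(\lambda_x)-\phi(\lambda_y)\big).$$

Replacing $\lambda_x-\lambda_y$ by $\psi(\lambda_x)-\psi(\lambda_y)$ does not increase any term. With $\omega=\psi(\sigma_v)+\frac\alpha4I$, this gives

$$-H'(v)\ge\frac1m\sum_i\mathcal D(\omega\,\|\,\mathsf L_i\omega\mathsf L_i),$$

where $\mathcal D(\omega\|\omega')=\operatorname{Tr}\omega(\ln\omega-\ln\omega')$ is relative entropy.

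*Entropy production.* Fix $i$, and let $d$ be the rank of $\psi(\sigma_v)$. Its range generates, under $\mathsf L_i$ and $\mathsf Z_i$, an invariant space of dimension at most $4d$. On the orthogonal complement, both arguments of $\mathcal D$ equal $\frac\alpha4I$. On the space itself, $\omega$ has trace $M\le\operatorname{Tr}\psi(\sigma_v)+\alpha d\le1$, and $\mathsf Z_i$ has trace zero.

Put $\beta_i=\operatorname{Tr}\psi(\sigma_v)\mathsf Z_i$. Within this space, $\omega$ gives masses $(M\pm\beta_i)/2$ to the two eigenspaces of $\mathsf Z_i$, and $\mathsf L_i\omega\mathsf L_i$ gives the same masses in reverse order. Relative entropy does not increase under measurement (Lindblad, 1975). Hence

$$\mathcal D(\omega\,\|\,\mathsf L_i\omega\mathsf L_i)\ge\beta_i\ln\frac{M+\beta_i}{M-\beta_i}\ge h(\beta_i),\qquad h(\beta):=\beta\ln\frac{1+\beta}{1-\beta}.$$

(If $d=0$, the bound by $h(0)=0$ is trivial.) Since $\|\min(\sigma_v,\alpha)\|^2\le\alpha$, (10) gives

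$$\frac1m\sum_i\beta_i\ge\operatorname{Tr}\sigma_v\Psi-\sqrt\alpha\,\|\Psi\|\ge e^{-v\varepsilon}-2\varepsilon .$$

The function $h$ is even and convex. Integrating over $v$ therefore yields

$$H(0)\ge\frac1\varepsilon\int_0^{1-2\varepsilon}\frac{\beta}{\beta+2\varepsilon}\ln\frac{1+\beta}{1-\beta}\,d\beta\ge\frac{2\ln2}\varepsilon-2\ln\frac e\varepsilon-\frac{\pi^2}2 .$$

For the last step we used $\frac\beta{\beta+2\varepsilon}\ge1-\frac{2\varepsilon}\beta$ and

$$\int_0^1\ln\frac{1+\beta}{1-\beta}\,d\beta=2\ln2,\quad\int_{1-2\varepsilon}^1\ln\frac2{1-\beta}\,d\beta=2\varepsilon\ln\frac e\varepsilon,\quad\int_0^1\frac1\beta\ln\frac{1+\beta}{1-\beta}\,d\beta=\frac{\pi^2}4 .$$

Comparison with (11) proves the lemma, since $\sqrt{17}\,e^{1+\pi^2/4}<140$. ∎

**The lower bound.** An isometric model has $t\ge n$ and $R_3=mI$. Define nonnegative quantities $\kappa_0,\varepsilon_0$ by

$$m^2n\,\kappa_0=\sum_{i\ne j}\langle P_i,P_j\rangle^2,\qquad m^2n\,\varepsilon_0=\frac12\sum_{i,j}\|P_i^TP_j+P_j^TP_i\|^2=\|R_2\|^2+\tau .$$

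Then (4) reads

$$\gamma\ge\frac{m\,\mathbb E(\kappa_0+\varepsilon_0)-2}{n+2}.$$

It suffices to show that $\kappa_0+\varepsilon_0\ge(1-o(1))/\log_2q$ uniformly over realizations. We may assume $\kappa_0\le1$.

Complete each $P_i$ to a $t\times t$ orthogonal matrix, giving the new columns independent random signs. For $i\ne j$, this increases $\langle P_i,P_j\rangle^2$ by at most $t-n$ in expectation. So some completion has $\kappa\le t/m+2\le q+3$.

The new entries of each $P_i^TP_j$ have squared sum at most $2(t-n)$. Hence $t\varepsilon\le n\varepsilon_0+4(t-n)$, and so $\varepsilon_0\ge\varepsilon-4/q$. Lemma A.1 gives $1/\varepsilon\le\log_2q+O(\log\log q)$, which proves the bound.

**The upper bound.** Let $b$ be the least power of two with $b\ge q$. Then $\rho(b)\ge2$ and $b<2q$, so the model of Lemma 3.2(b) has $\rho D\ge m$ rows. Keep a uniformly random set of $m$ of them. By the equality case of (3),

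$$\gamma\le\frac{m-1}{\rho D-1}\cdot\frac{2(D-1)}{n-1}\le\frac{2m}{\rho n}\le\frac1{q\log_2q}.\qquad∎$$
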